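# Prescribing the Page curve and the level spacings of inhomogeneous finite-range spin chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume-law term of the entanglement entropy of typical energy eigenstates has been conjectured to detect quantum chaos. It should be maximal when the level spacings follow random matrix theory, and submaximal otherwise. We show that locality alone implies no such relation. We consider spin-½ chains with interactions of fixed range, whose couplings may depend on the position and on the length $V$, and may span arbitrarily many energy scales. For every concave symmetric function $s$ with $0\le s(f)\le f\ln2$, we construct such chains in which all but a fraction $1/V$ of the eigenstates have entropy $Vs(V_A/V)+o(V)$ on every interval $A$. No other continuous function can occur. The limiting level spacing distribution can be prescribed at the same time. We also construct chains, again with any spacing distribution, whose typical eigenstates have maximal entropy, up to $O(V^{9/10})$, on all $2^V$ subsystems at once. Both results follow from an embedding theorem, by which an XX chain with a small boundary impurity reproduces a sparse fermionic Hamiltonian throughout almost all of its spectrum. The chains are fine-tuned, and we make no claim about generic or translationally invariant models.

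## I. INTRODUCTION

The entanglement entropy of a subsystem $A$ in a pure state is $S_A=-\mathrm{Tr}(\rho_A\ln\rho_A)$, where $\rho_A$ is the reduced density matrix. Suppose that $A$ contains $V_A=fV$ out of $V$ spins. If $S_A/V$ has a limit $s(f)$, one calls $s$ the Page curve. We ask which Page curves occur in the typical eigenstates of local Hamiltonians, and what they imply about the spectrum.

### A. Eigenstate entanglement and quantum chaos

Bianchi, Hackl, Kieburg, Rigol, and Vidmar [1] discuss two benchmarks. Haar-random states have $s(f)=\min(f,1-f)\ln2$ [2]. Random fermionic Gaussian states have [3,4]
$$
s_{\rm G}(f)=s_{\rm G}(1-f)=(\ln2-1)f-(1-f)\ln(1-f),\qquad f\le\tfrac12 .\tag{1}
$$
Numerical studies find the first curve in quantum-chaotic chains, and curves resembling the second in integrable ones [1,5,6]. This led to the conjecture that typical eigenstate entanglement separates models with Wigner-Dyson level statistics from models without them [1,6].

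Reference [1] realizes both benchmarks exactly with random Hamiltonians that have no spatial structure, and it treats local Hamiltonians numerically. It also asks whether the leading term is universal among integrable models. Later numerical work suggests that it is not [7].

### B. Rigorous results for local Hamiltonians

In translationally invariant chains with nondegenerate spectra, blocks of fixed size are nearly maximally mixed in most eigenstates [8]. For extensive intervals, locality forces the midspectrum average to fall short of the maximum by at least a constant [9]. Neither result determines the Page curve.

Engineered models go further. Rainbow chains use a hierarchy of couplings to entangle the two halves of the ground state maximally, but intervals centered on the midpoint are weakly entangled [10]. The work closest to ours is that of Ippoliti and Long [11]. They use a periodic Feynman-Kitaev clock to obtain a volume law for all intervals, including in the ground state. Their lower bound is $\ln 2$ per site on a chain with four states per site, which is half of the maximum. They also observe that their underlying Floquet circuits have thermal eigenstates without random-matrix spectra. A random-matrix spectral ramp has since been proved for a static local Hamiltonian [12].

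### C. Hamiltonian simulation

Perturbative gadgets encode complicated Hamiltonians in geometrically local ones [13–16]. The encoding occupies a low-energy subspace and uses at least extensively many ancillas. It therefore says little about typical eigenstates. We need an encoding that works for almost every state of the ancillas, and that uses only $o(V)$ of them.

Besides gadgets, we borrow three ideas. The modes of an XX chain can be addressed by their frequencies from one end [17]. An energy ladder can turn an arbitrary operation into an energy-conserving one [18]. An operator can be written as an average of controlled unitaries [19]. The new ingredient is to store an arbitrary interaction graph in the mode frequencies, so that one small impurity serves all the modes.

### D. Outline

Section II states the results on entanglement and level spacings. Section III states the embedding theorem, and Sec. IV deduces the results from it. Section V contains a summary and open questions. The embedding theorem is proved in the appendices.

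## II. TYPICAL EIGENSTATES OF FINITE-RANGE CHAINS

Throughout, a *chain* is a Hamiltonian on $V$ spins ½ in a line, each term of which acts on at most 12 consecutive spins. The terms may depend on the position and on $V$. An overall rescaling makes them all of norm at most one, but we do not bound the ratios of their norms. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

Let $\ell=\lfloor\frac12\log_2V\rfloor$. A *pattern* is any list of real numbers $\lambda_1<\dots<\lambda_{2^\ell}$. A chain *follows the pattern* if there is an $\varepsilon>0$ with the following property. All but a fraction $1/V$ of the levels are nondegenerate and split into runs of $2^\ell$ consecutive levels, and in each run the $j$th spacing equals $\varepsilon(\lambda_{j+1}-\lambda_j)$ up to a relative error $1/V$. We call the eigenstates in these runs *typical*.

This notion requires no unfolding. Let $p$ be any probability distribution on $(0,\infty)$, and choose patterns whose spacings have empirical distributions tending to $p$. Then the distribution of all the level spacings of the chain, in units of $\varepsilon$, also tends to $p$. One can take for the pattern a sample of a Poisson process, or a stretch of an unfolded GOE spectrum. The spacing ratios are then reproduced as well.

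### A. Intervals

Call $s:[0,1]\to\mathbb R$ *admissible* if it is concave, $s(f)=s(1-f)$, and $0\le s(f)\le f\ln2$.

**Theorem 1.** *Let $s$ be admissible. For every sufficiently large $V$ and every pattern, there is a chain that follows the pattern and whose typical eigenstates satisfy*
$$
\big|S_A-V\,s(V_A/V)\big|\le C\sqrt V\,\ln^2V\qquad\text{for every interval }A.\tag{2}
$$
*Conversely, let $s$ be continuous, and suppose that some sequence of pure states satisfies $S_A=Vs(V_A/V)+o(V)$ uniformly over intervals. Then $s$ is admissible.*

Page's curve, the Gaussian curve (1), and $s=0$ are all admissible. Each of them therefore occurs with Wigner-Dyson spacings, and each occurs with Poisson spacings. Read as a statement about all finite-range chains, the conjectured diagnostic fails in both directions.

### B. Arbitrary subsystems

A Haar-random state is highly entangled across every bipartition, and not only across those defined by intervals. Typical eigenstates of a chain can share this stronger property.

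**Theorem 2.** *For every sufficiently large $V$ and every pattern, there is a chain that follows the pattern and whose typical eigenstates satisfy*
$$
0\le\min(V_A,V-V_A)\ln2-S_A\le CV^{9/10}\qquad\text{for every set of sites }A.\tag{3}
$$
*The same bound holds for all Rényi entropies.*

Equation (3) does not refer to the geometry. Laying the chain along a path through all sites of a box gives the same result in any spatial dimension.

## III. EXACT RELATION TO SPARSE HAMILTONIANS

### A. Target Hamiltonians

We divide the chain into a *bulk*, with sites $x=1,\dots,L$, and an *impurity*, with $m=V-L$ spins to the left of site 1. For each spin we write $\sigma^-=|0\rangle\langle1|$ and $n=\sigma^+\sigma^-$, and $X,Y,Z$ for the Pauli matrices. On the bulk we use the Jordan-Wigner fermions and their Majorana operators,
$$
c_x=Z_1\cdots Z_{x-1}\sigma^-_x,\qquad \gamma_x=c_x+c_x^\dagger,\qquad \gamma'_x=-\mathrm i c_x+\mathrm i c_x^\dagger .
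$$

A *monomial* of even degree $d\ge2$ is $\mathrm i^{d/2}$ times a product of $d$ distinct Majorana operators, in any order. It is Hermitian. A site *occurs* in it if $\gamma_x$ or $\gamma_x'$ is a factor. A *layer* is a set of $2^k$ monomials $\Gamma_a$, $a\in\{0,1\}^k$, of equal degree, such that no site occurs in two of them.

A *target* consists of layers labeled by $\alpha$, with degrees $d_\alpha$ and sizes $2^{k_\alpha}$, together with real couplings $J_\alpha$ and biases $\pi_{\alpha,r}\in(0,1)$ for $r=1,\dots,k_\alpha$. It defines a finite family of Hamiltonians,
$$
h_z=\sum_\alpha J_\alpha\sum_a P_\alpha(a\oplus z_\alpha)\,\Gamma_{\alpha,a},\qquad
P_\alpha(a)=\prod_{r}\pi_{\alpha,r}^{\,1-a_r}(1-\pi_{\alpha,r})^{a_r},\tag{4}
$$
where $z_\alpha\in\{0,1\}^{k_\alpha}$. If all biases equal $\frac12$, all the $h_z$ coincide. The *cost* of the target is $D=\sum_\alpha d_\alpha$. It does not depend on the number of monomials in each layer.

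Call a set of monomials *$w$-sparse* if all degrees are at most $w$ and each site occurs in at most $w$ monomials. Each monomial then shares a site with fewer than $w^2$ others. A greedy coloring splits the set into at most $w^2$ classes, in each of which no site occurs twice. We split each class by degree, and then according to the binary expansion of its size. This gives layers of total cost
$$
D\le w^4\log_2(2L).\tag{5}
$$

### B. Embedding theorem

Assign a vector of integers $e(x)$ to each bulk site. A *dressing* is an isometry from the bulk into the whole chain of the form
$$
\mathcal I\,|n_1,\dots,n_L\rangle=|n_1,\dots,n_L\rangle\otimes\Big|\chi\Big(\sum_x e(x)n_x\Big)\Big\rangle ,\tag{6}
$$
where the impurity vectors $\chi(q)$ are orthonormal for the distinct values $q$ that occur. For $e=0$, it appends a fixed vector, and we call it trivial.

We say that $H$ *$\delta$-embeds* the target with *loss* $\theta$ if the following holds. There are an orthogonal decomposition of the Hilbert space into blocks $K_b$, Hermitian operators $G_b$ on $K_b$, real numbers $E_b$, and a unitary $W$, such that
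$$
\|W-1\|<\delta,\qquad \Big\|W^\dagger HW-\bigoplus_b(E_b+G_b)\Big\|<\delta .\tag{7}
$$
In addition:

1. The convex hulls of the spectra of the operators $E_b+G_b$ are at mutual distances greater than one.
2. Apart from blocks that make up at most a fraction $\theta$ of the total dimension, each $K_b$ is the range of a dressing $\mathcal I_b$, and $G_b=\mathcal I_bh_z\mathcal I_b^\dagger$ for some $z$. We call these blocks *good*.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Take a target of cost $2\le D\le L$, an integer $m\ge C_1D\ln L$, and any $\delta>0$. Then some chain on $L+m$ spins $\delta$-embeds the target with loss $4/L^3$. Its bulk is a nearest-neighbor XX chain with site-dependent couplings and longitudinal fields, and it is coupled to the impurity only through site 1.*

The proof is in Appendix B. As an example, take any $w$-sparse Hamiltonian, on any interaction graph, whose couplings take at most $u$ different values. Apply Eq. (5) to each value, and use biases $\frac12$. Provided the cost is at most $L$, the Hamiltonian is embedded with an impurity of $O(uw^4\ln^2L)$ spins.

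The inequalities in Eq. (7) are strict. For each $V$, all our conclusions therefore persist on an open set of couplings.

### C. Levels and entanglement

**Lemma 1.** *Suppose that every $h_z$ has a nondegenerate spectrum. Fix $m$, and let $\delta$ be sufficiently small. Then each good block gives $2^L$ consecutive nondegenerate levels of $H$, which lie within $\delta$ of those of $E_b+h_z$. Let $\psi$ and $\phi$ be corresponding eigenvectors of $H$ and $h_z$. For every set of sites $A$, with bulk part $A'$,*
$$
|S_A(\psi)-S_{A'}(\phi)|\le 2m\ln2+1,\qquad \|\rho_A(\psi)\|\le2^{m+1}\|\rho_{A'}(\phi)\| .\tag{8}
$$

*Proof.* The eigenvalues of a good block are simple eigenvalues of $\bigoplus_b(E_b+G_b)$, isolated by a gap that does not depend on $\delta$. Equation (7) and Weyl's inequality give the claim on the levels. Equation (7) also shows that, up to a phase, $\psi-\mathcal I_b\phi$ tends to zero uniformly as $\delta\to0$. The dimension is fixed, so it suffices to prove Eq. (8) for $\mathcal I_b\phi$, with $2m\ln2$ and $2^m$ on the right.

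By Eq. (6),
$$
\rho_{A'}(\mathcal I_b\phi)=\sum_q\Pi_q\,\rho_{A'}(\phi)\,\Pi_q ,
$$
where $\Pi_q$ projects onto $\sum_{x\in A'}e(x)n_x=q$. There are at most $2^m$ values of $q$, because the $\chi(q)$ are orthonormal. This pinching raises the entropy by an amount between $0$ and $m\ln2$, and it does not raise the operator norm. Adding at most $m$ impurity spins changes the entropy by at most $m\ln2$, and multiplies the norm by at most $2^m$. ∎

### D. Commuting targets

Commuting monomials are *independent* if no nonempty product of them is a multiple of the identity. A set of $L$ independent commuting monomials has exactly one joint eigenvector for each choice of signs.

**Lemma 2.** *Let $g_1,\dots,g_L$ be a $w$-sparse set of independent commuting monomials, and let a pattern with $\ell<L$ be given. There are an $\varepsilon>0$ and a target of cost*
$$
D\le w^4\log_2(2L)+2^\ell\ell w\tag{9}
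$$
*with the following properties. Every $h_z$ is nondegenerate, and its eigenvectors are the joint eigenvectors of the $g_j$. Its spectrum is a union of translates of $\varepsilon\{\lambda_j\}$ whose convex hulls are disjoint.*

*Proof.* Split $g_{\ell+1},\dots,g_L$ into layers as in Eq. (5). Choose their couplings and biases to be algebraically independent over $\mathbb Q$. The expressions $J_\alpha P_\alpha(a)$ are linearly independent polynomials with integer coefficients, so their values are linearly independent over $\mathbb Q$. Hence the $2^{L-\ell}$ choices of signs give distinct energies in Eq. (4), for every $z$.

Label the sign choices of $g_1,\dots,g_\ell$ by $j=1,\dots,2^\ell$, and consider the operator with eigenvalue $\varepsilon\lambda_j$ on the $j$th choice. Up to a constant, it is a real linear combination of the $2^\ell-1$ nonempty products of $g_1,\dots,g_\ell$. Each product is a monomial of degree at most $\ell w$. Add each one, with its coefficient, as a layer with $k=0$. Finally, take $\varepsilon(\lambda_{2^\ell}-\lambda_1)$ smaller than every gap between the energies of the first paragraph. ∎

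Suppose that $L\ge V/2$, that $V$ is large, and that the cost (9) satisfies the hypotheses of Theorem 3. For small $\delta$, Lemmas 1 and 2 then give a chain that follows the pattern. Each of its typical eigenstates obeys Eq. (8), with $\phi$ a joint eigenvector of the $g_j$. Every run lies within one block, so resolving the blocks does not change the spacing statistics. It remains to choose the $g_j$.

## IV. ENTANGLEMENT ENTROPY OF THE EIGENSTATES

### A. Intervals: proof of Theorem 1

#### 1. Family of states

We use entangled pairs with a prescribed distribution of lengths. Pairs of antipodal sites appear in Ref. [20].

Let $k=\lfloor\sqrt L\rfloor$. On $[0,\frac12]$, the derivative $s'$ is nonincreasing and takes values in $[0,\ln2]$. Round it down to a multiple of $(\ln2)/k$, integrate, and use the symmetry of $s$. This gives numbers $\xi_1,\dots,\xi_k\in[0,\frac12]$ such that
$$
\Big|s(f)-\frac{\ln2}{k}\sum_{j=1}^k\min(f,1-f,\xi_j)\Big|\le\frac1k\qquad\text{for all }f.\tag{10}
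$$

Let $N$ be the largest even integer with $kN\le L$. For each $j$, regard the sites $j,j+k,\dots,j+(N-1)k$ as a ring $\mathbb Z_N$. Choose an odd integer $l_j\in[1,N/2]$ with $|l_j-\xi_jN|\le2$, and pair each odd element of the ring with the element $l_j$ steps ahead. This is a perfect matching.

For each resulting pair of sites $\{x,y\}$, take the monomials $\mathrm i\gamma_x\gamma_y$ and $\mathrm i\gamma'_x\gamma'_y$. For each of the fewer than $2k$ remaining sites, take $\mathrm i\gamma_x\gamma'_x$. These $L$ monomials have no Majorana factor in common. They commute, are independent, and are 2-sparse. By Eq. (9), we can take $m=\lceil C\sqrt V\ln^2V\rceil$ and $L=V-m$.

#### 2. Entanglement entropy

A joint eigenvector $\phi$ is a stabilizer state. Its entropy is $S_{A'}=(|A'|-\log_2|\mathcal S_{A'}|)\ln2$, where $\mathcal S_{A'}$ is the group of stabilizers that act trivially outside $A'$ [21].

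A monomial acts nontrivially on the leftmost and the rightmost site that occur in it, and trivially beyond them. For an interval $A'$, the group $\mathcal S_{A'}$ is therefore generated by those of our monomials whose sites all lie in $A'$. It follows that $S_{A'}$ is $\ln2$ times the number of pairs with exactly one site in $A'$.

Let $|A'|=fL$. The interval meets each ring in an arc of length $a=fN+O(1)$. There are $2\min(a,N-a,l_j)$ elements $y$ for which exactly one of $y$ and $y+l_j$ lies in this arc. They form at most two arcs, so half of them are odd, up to $O(1)$. Summing over the rings and using Eq. (10), we find
$$
S_{A'}(\phi)=\ln2\sum_{j=1}^k\big[N\min(f,1-f,\xi_j)+O(1)\big]=L\,s(f)+O(\sqrt L).
$$
The function $s$ is Lipschitz with constant $\ln2$, so $Ls(|A'|/L)=Vs(V_A/V)+O(m)$. Equation (8) now gives Eq. (2).

#### 3. Converse

The bounds $0\le s(f)\le f\ln2$ follow from the dimension of the subsystem. Symmetry follows by taking $A$ at one end of the chain, so that its complement is also an interval. Apply strong subadditivity [22] to two intervals of length $fV$ that are shifted by $uV$. In the limit, $2s(f)\ge s(f+u)+s(f-u)$. A continuous function with this property is concave. ∎

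### B. Arbitrary subsystems: proof of Theorem 2

#### 1. Family of states

For a graph on the bulk sites, let $r(A')$ be the rank over $\mathbb F_2$ of the block of the adjacency matrix that joins $A'$ to its complement. We need a graph with maximal degree at most $2L^{1/5}$ such that
$$
r(A')>\min(|A'|,L-|A'|)-t\quad\text{for all }A',\qquad t=\lceil2L^{9/10}\rceil .\tag{11}
$$
A random graph works for large $L$, by an argument of the kind used for rank-width [23]. Include each edge independently with probability $\eta=L^{-4/5}\le\frac12$. By Chernoff's inequality, the degree bound holds with probability tending to one.

Fix $A'$ with $|A'|\le L/2$. Its block has $|A'|$ independent rows. In a subspace of codimension at least $t$, some $t$ coordinates are determined by the others. A random row therefore lies in such a subspace with probability at most $(1-\eta)^t$.

If $r(A')\le|A'|-t$, then some $t$ rows each lie in the span of the preceding rows, and each of these spans has codimension at least $t$. A union bound over the choice of these rows and of $A'$ shows that Eq. (11) fails with probability at most
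$$
4^Le^{-\eta t^2}\le 4^Le^{-4L}.
$$
This tends to zero, so the required graph exists.

Let $U=\prod_{\{x,y\}}(-1)^{n_xn_y}$, with the product over its edges, and set
$$
g_x=U\,\mathrm i\gamma'_x\gamma_{x+1}\,U^\dagger,\qquad x=1,\dots,L,\qquad\gamma_{L+1}\equiv\gamma_1 .
$$
These operators commute and are independent. Conjugation by $U$ multiplies $\gamma_x$ and $\gamma'_x$ by $Z_y=-\mathrm i\gamma_y\gamma_y'$ for each neighbor $y$ of $x$. The $g_x$ are thus monomials, and they are $w$-sparse with $w\le10L^{1/5}$. By Eq. (9), we can take $m=\lceil CV^{4/5}\ln^2V\rceil$ and $L=V-m$.

#### 2. Entanglement entropy

For $x<L$, one has $\mathrm i\gamma'_x\gamma_{x+1}=-X_xX_{x+1}$. The product of all $L$ bilinears is $\pm Z_1\cdots Z_L$. Every joint eigenvector of the $g_x$ therefore has the form
$$
\phi=\frac{U|\tau\rangle\pm U|{-\tau}\rangle}{\sqrt2},
$$
where $|\pm\tau\rangle$ are opposite product states in the $X$ basis.

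Each vector $U|\pm\tau\rangle$ is the graph state, up to single-site $Z$ operators. Its reduced density matrix on $A'$ is $2^{-r(A')}$ times a projector [24]. The triangle inequality for the largest Schmidt coefficient gives $\|\rho_{A'}(\phi)\|\le2^{1-r(A')}$. By Eqs. (8) and (11),
$$
-\ln\|\rho_A(\psi)\|\ge\big[\min(V_A,V-V_A)-t-2m-2\big]\ln2 .
$$
Every Rényi entropy, including $S_A$, lies between the left-hand side and $\min(V_A,V-V_A)\ln2$. This proves Eq. (3). ∎

## V. SUMMARY AND OUTLOOK

### A. Summary

We determined all the Page curves that typical eigenstates of inhomogeneous finite-range chains can have uniformly on intervals. They are exactly the curves that arbitrary pure states can have. We also showed that, within this class of Hamiltonians, the curve places no restriction on the level spacing distribution. Table I collects the results.

| | Subsystems | Entropy of typical eigenstates | Impurity size | Spacings |
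|---|---|---|---|---|
| Theorem 1 | all intervals | $Vs(f)+O(\sqrt V\ln^2V)$, any admissible $s$ | $O(\sqrt V\ln^2V)$ | any pattern |
| Theorem 2 | all sets of sites | $V\min(f,1-f)\ln2-O(V^{9/10})$ | $O(V^{4/5}\ln^2V)$ | any pattern |

*Table I. Results for spin-½ chains with terms on at most 12 consecutive spins and with couplings that depend on the position and on $V$. The bulk is a free-fermion chain in both cases.*

### B. Outlook

Our chains rely on precise resonances and on a steep hierarchy of energy scales, a familiar cost of gadget constructions [25]. Their spectra have large gaps, and we prescribe the spacings only within runs of about $\sqrt V$ levels. The conjecture of Refs. [1,6] may well hold for translationally invariant chains with fixed couplings. Our results show that a proof would have to use such a hypothesis in addition to locality.

We do not know whether Theorem 2 survives when the ratios of the couplings are bounded, or grow only polynomially with $V$. It would also be interesting to find a number-conserving version that is accurate enough to exhibit the $\sqrt V$ correction discussed in Ref. [1].

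## APPENDIX A: DEGENERATE PERTURBATION THEORY

We use the Schrieffer-Wolff transformation [26] in all eigenspaces of the unperturbed Hamiltonian at once.

**Lemma 3.** *Let $H_0=\sum_k\omega_kP_k$ be a spectral decomposition with distinct $\omega_k$. Let $H_1,H_2$ be Hermitian, with $P_kH_1P_k=0$ for all $k$, and put $H(\Delta)=\Delta H_0+\sqrt\Delta H_1+H_2$. As $\Delta\to\infty$, there are unitaries $W\to1$ such that*
$$
W^\dagger H(\Delta)W-\bigoplus_k\big(\Delta\omega_k+H^{(k)}\big)\to0,\qquad
H^{(k)}=P_kH_2P_k+\sum_{l\ne k}\frac{P_kH_1P_lH_1P_k}{\omega_k-\omega_l}.
$$

*Proof.* For Hermitian $F$, the operator $\mathcal L(F)=\sum_{k\ne l}P_kFP_l/(\omega_k-\omega_l)$ is anti-Hermitian, and $[\mathcal L(F),H_0]$ is minus the off-diagonal part of $F$. Conjugating $H(\Delta)$ by $\exp[\Delta^{-1/2}\mathcal L(H_1)]$ gives $\Delta H_0+F+O(\Delta^{-1/2})$, where $F=H_2+\frac12[\mathcal L(H_1),H_1]$. Here the implied constant depends on $H_0,H_1,H_2$. A second conjugation, by $\exp[\Delta^{-1}\mathcal L(F)]$, removes the off-diagonal part of $F$ up to a vanishing error. The diagonal blocks of $F$ are the $H^{(k)}$. ∎

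Suppose that every *effective Hamiltonian* $H^{(k)}$ has a decomposition (7) with separated blocks. Then, for large $\Delta$, so does $H(\Delta)$, with the same $\delta$ and with the union of the blocks. This holds because the inequalities are strict and the offsets $\Delta\omega_k$ move apart. Additive constants in the $H^{(k)}$ play no role. We use two special cases repeatedly.

**Averaging.** Let $H_2=\sum_a|a\rangle\langle a|\otimes F_a$ be diagonal in some new spins $r=1,2,\dots$. Take $H_1=0$ and $H_0=\sum_r2^r|\tilde1\rangle\langle\tilde1|_r$, where $|\tilde1\rangle_r=\sqrt{1-\pi_r}\,|0\rangle-\sqrt{\pi_r}\,|1\rangle$. The effective Hamiltonians are
$$
H^{(z)}=\sum_aP(a\oplus z)F_a ,\tag{A1}
$$
with $P$ as in Eq. (4).

**Mediator.** Add one new spin, and take $H(\Delta)=F+\Delta n+\sqrt\Delta\,(\sigma^+\mathcal O+\sigma^-\mathcal O^\dagger)$, where $F$ and $\mathcal O$ act on the old spins. The effective Hamiltonians are
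$$
H^{(0)}=F-\mathcal O^\dagger \mathcal O,\qquad H^{(1)}=F+\mathcal O\mathcal O^\dagger .\tag{A2}
$$

In both cases, each eigenspace of $H_0$ is the old Hilbert space tensored with a fixed vector. Appending a fixed vector to a dressing gives a dressing. Hence, *if all effective Hamiltonians $\delta$-embed the target with loss $\theta$, then so does $H(\Delta)$ for large $\Delta$.*

## APPENDIX B: CONSTRUCTION OF THE CHAIN

The proof of Theorem 3 has six steps.

1. We merge each layer into a single term, controlled by an address register.
2. We break that term into pieces that are linear in the bulk fermions.
3. We generate these pieces resonantly from one fixed linear combination of the fermions.
4. We turn that combination into the first site of an XX chain.
5. We replace the operator coupled to this site by a product of commuting local unitaries.
6. We cut the product into local terms.

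Each new scale $\Delta$ is chosen after all earlier parameters have been fixed. We work with accuracy $\delta/2$ in the first three steps.

### 1. Address registers

Give layer $\alpha$ a register of $k_\alpha$ spins. Let $\gamma_{\alpha,a,j}$ be the $j$th factor of $\Gamma_{\alpha,a}$, and define
$$
\hat\gamma_{\alpha,j}=\sum_a|a\rangle\langle a|_\alpha\otimes\gamma_{\alpha,a,j}.
$$
For fixed $\alpha$, these operators are Hermitian, square to one, and anticommute pairwise. Apply averaging to $\sum_\alpha J_\alpha\,\mathrm i^{d_\alpha/2}\hat\gamma_{\alpha,1}\cdots\hat\gamma_{\alpha,d_\alpha}$. By Eq. (A1), the effective Hamiltonians are the $h_z$. We obtain a $\delta/2$-embedding with no loss and with trivial dressings.

### 2. Terms linear in the fermions

Let $B_1,B_2$ be anticommuting Hermitian operators that square to one, and let $t$ be real. For $\mathcal O=B_1-\frac{\mathrm it}{2}B_2$, both effective Hamiltonians (A2) equal $F+t\,\mathrm iB_1B_2$, up to constants. We may therefore make the replacement
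$$
t\,\mathrm iB_1B_2\ \longrightarrow\ \Delta n+\sqrt\Delta\,\big(B_1X-\tfrac t2B_2Y\big),\tag{B1}
$$
where $n,X,Y$ act on a new spin. The replacement works for both states of that spin.

Fix a layer of degree $d$, and drop the index $\alpha$. We apply Eq. (B1) for $j=1,\dots,d-1$, and in this subsection $X_j,Y_j,Z_j$ act on the $j$th new spin. Before step $j$, the remaining long term is proportional to $M_j\hat\gamma_j\cdots\hat\gamma_d$, where
$$
M_1=1,\qquad M_j=Y_{j-1}\ \ (j\text{ even}),\qquad M_j=X_{j-2}Y_{j-1}\ \ (j\ge3\text{ odd}).
$$
We split it as follows:
$$
\begin{aligned}
j\text{ odd:}&\quad B_1=M_j\hat\gamma_j, & B_2&\propto\hat\gamma_{j+1}\cdots\hat\gamma_d,\\
j\text{ even:}&\quad B_1=Z_{j-1}\hat\gamma_j, & B_2&\propto X_{j-1}\hat\gamma_{j+1}\cdots\hat\gamma_d .
\end{aligned}
$$
The phase of $B_2$ is chosen to make it Hermitian. Since $d$ is even, $B_1$ and $B_2$ anticommute in both cases. The long term is a real multiple of $\mathrm iB_1B_2$, and $B_2Y_j$ is a long term of the stated form for step $j+1$. The last one is $Y_{d-1}\hat\gamma_d$.

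After treating all layers, we have a $\delta/2$-embedding, still with no loss and trivial dressings, of the form
$$
H_{\rm lin}=F+\sum_{\alpha}\sum_{j=1}^{d_\alpha}t_{\alpha,j}\,\Sigma_{\alpha,j}\,\hat\gamma_{\alpha,j}.\tag{B2}
$$
Here $F$ is a sum of single-spin impurity terms and the $t_{\alpha,j}$ are real. The operator $\Sigma_{\alpha,j}$ is a product of Pauli matrices on at most the mediators $j-2,j-1,j$ of layer $\alpha$.

### 3. Resonant addressing

We attach to each bulk site a vector of integers $e_\nu(x)\in[0,L]$. The index $\nu$ runs over $0$, the layers $\alpha$, and the pairs $(\alpha,j)$, so it takes at most $2D$ values.

- We set $e_0(x)=x$.
- We set $e_\alpha(x)=a$, read as a binary number, if $x$ occurs in $\Gamma_{\alpha,a}$. It is $0$ if $x$ does not occur in the layer.
- We set $e_{\alpha,j}(x)=1$ if $\gamma_x$ is the $j$th factor of a monomial of layer $\alpha$, and $e_{\alpha,j}(x)=2$ if $\gamma'_x$ is. Otherwise it is $0$.

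Put $\zeta(0)=0$, $\zeta(1)=1$, and $\zeta(2)=-\mathrm i$. By construction,
$$
\hat\gamma_{\alpha,j}=\sum_x\zeta\big(e_{\alpha,j}(x)\big)\,|e_\alpha(x)\rangle\langle e_\alpha(x)|_\alpha\otimes c_x+{\rm h.c.}\tag{B3}
$$

For each $\nu$, add a *battery* of $\lceil6\log_2L\rceil$ spins. It holds a binary number $\mu_\nu\in\{0,\dots,M-1\}$, where $M\ge L^6$. Let $T_\nu=\sum_{\mu<M-1}|\mu+1\rangle\langle\mu|$ act on it. Choose numbers $\Lambda_\nu$ that are linearly independent over $\mathbb Q$, and set
$$
H_0=\sum_\nu\Lambda_\nu Q_\nu,\qquad Q_\nu=\mu_\nu+\sum_xe_\nu(x)\,n_x .
$$
This is a sum of single-spin terms, and its eigenspaces are the joint eigenspaces of the $Q_\nu$. The bulk frequencies $\epsilon_x=\sum_\nu\Lambda_\nu e_\nu(x)$ are distinct, because $e_0$ is injective.

For a parameter $\kappa>0$, which is fixed in the next step, let $c_\star=\mathcal N\sum_x\kappa^xc_x$ with $\mathcal N^{-2}=\sum_x\kappa^{2x}$. Define the impurity operator
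$$
\mathcal M=\mathcal N^{-1}\sum_{\alpha,j}t_{\alpha,j}\;R_0\otimes R_\alpha\otimes R_{\alpha,j}\otimes\Sigma_{\alpha,j}\otimes\mathsf E ,\tag{B4}
$$
where
$$
\langle\mu'|R_0|\mu\rangle=\kappa^{\mu-\mu'},\qquad
R_\alpha=\sum_a|a\rangle\langle a|_\alpha\otimes T_\alpha^{\,a},\qquad
R_{\alpha,j}=T_{\alpha,j}-\mathrm i\,T_{\alpha,j}^2 .
$$
The operator $R_0$ acts on battery $0$. In each term, $\mathsf E$ is the all-ones matrix $\bigotimes(1+X)$ on all the other batteries, and the identity on the remaining spins.

Apply Lemma 3, with $H_1=0$, to
$$
H_{\rm res}=\Delta H_0+F+(c_\star\mathcal M+{\rm h.c.}).
$$
The part of $c_x\mathcal M$ that conserves all $Q_\nu$ consists of the matrix elements with $\mu'=\mu+e(x)$. For these elements, $R_0$ contributes $\kappa^{-x}$, which cancels the weight of $c_x$ in $c_\star$. The conserving part of $c_\star\mathcal M$ is thus
$$
\sum_{\alpha,j}t_{\alpha,j}\Sigma_{\alpha,j}\sum_x\zeta\big(e_{\alpha,j}(x)\big)\,|e_\alpha(x)\rangle\langle e_\alpha(x)|_\alpha\;c_x\prod_\nu T_\nu^{\,e_\nu(x)} .\tag{B5}
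$$

Call an eigenspace *interior* if $\sum_xe_\nu(x)\le Q_\nu\le M-1$ for all $\nu$. Let $I_Q$ be the map that appends the battery state $\mu=Q-\sum_xe(x)n_x$ to each bulk configuration. It is a unitary from the old Hilbert space onto such an eigenspace, and
$$
c_x\prod_\nu T_\nu^{\,e_\nu(x)}\,I_Q=I_Q\,c_x .
$$
By Eqs. (B3) and (B5), the effective Hamiltonian there is exactly $I_QH_{\rm lin}I_Q^\dagger$. Composing $I_Q$ with a trivial dressing gives a dressing of the form (6).

We count each other eigenspace as a single lost block, with its own effective Hamiltonian as $G_b$. A basis state with $L^2\le\mu_\nu\le M-1-L^2$ for all $\nu$ lies in an interior eigenspace. The loss is therefore at most $2D\cdot2L^2/M\le4/L^3$. For every $\kappa$ and sufficiently large $\Delta$, the operator $H_{\rm res}$ $\delta/2$-embeds the target with this loss.

### 4. The XX chain

Let $\hat\epsilon=\mathrm{diag}(\epsilon_1,\dots,\epsilon_L)$ and $v=(\kappa,\kappa^2,\dots,\kappa^L)$. The vectors $v,\hat\epsilon v,\dots,\hat\epsilon^{L-1}v$ are linearly independent, because the $\epsilon_x$ are distinct. Gram-Schmidt orthogonalization gives a real orthonormal basis $v_1=\mathcal Nv,v_2,\dots,v_L$ in which $\hat\epsilon$ is tridiagonal. This is the Lanczos construction.

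For every $x\le j$, the span of $v_1,\dots,v_j$ contains $\prod_{y<x}(\hat\epsilon-\epsilon_y)\,v$. The first $x-1$ components of this vector vanish, and its direction tends to the $x$th coordinate axis as $\kappa\to0$. The span therefore tends to that of the first $j$ axes. With suitable signs, each $v_j$ tends to the $j$th unit vector.

Let $\mathcal U$ be the number-conserving Gaussian unitary that fixes the vacuum and maps $\sum_xv_j(x)c_x$ to $c_j$. Then $\mathcal U\to1$ as $\kappa\to0$. Fix $\kappa$ so that $\|\mathcal U-1\|<\delta/2$, and then fix $\Delta$ in the previous step. The operator
$$
\mathcal UH_{\rm res}\,\mathcal U^\dagger=H_{\rm XX}+F'+(\sigma_1^-\mathcal M+{\rm h.c.})\tag{B6}
$$
$\delta$-embeds the target, with the same blocks and with $W$ replaced by $\mathcal UW$. Here $H_{\rm XX}$ is a nearest-neighbor XX chain with longitudinal fields, and $F'$ is a sum of single-spin impurity terms. Only $\mathcal M$ is still nonlocal.

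### 5. A product of commuting unitaries

At this point the impurity has $m'=O(D\ln L)$ spins. We order them, starting next to the bulk, as follows. Battery $0$ comes first, followed by the layers one after another. Within layer $\alpha$, battery $\alpha$ comes first, with each address bit next to the battery bit of the same significance. Then come battery $(\alpha,1)$, mediator 1, battery $(\alpha,2)$, mediator 2, and so on. The bits of each battery are ordered by significance.

We claim that $\mathcal M$ has operator Schmidt rank at most 16 across every cut. The operators $R_0$, $\Sigma_{\alpha,j}$, and $\mathsf E$ are products over spins. Binary addition passes a single carry bit across a cut between two binary places. Hence $R_{\alpha,j}$ has rank at most 4, and $R_\alpha$ has rank at most 2 across such cuts. Moving a cut by one spin costs at most a factor of 4, so $R_\alpha$ has rank at most 8 across every cut.

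A cut through battery $0$ gives rank 1. For any other cut, the terms of Eq. (B4) from layers that lie entirely on one side share the same factor on the other side. Together, the uncut layers contribute at most 2. If a layer is cut within $R_\alpha$, it contributes at most 8. If it is cut elsewhere, its terms with $R_{\alpha,j}\otimes\Sigma_{\alpha,j}$ entirely on one side contribute at most 2 in total. At most three further terms remain, each of rank at most 4. This proves the claim.

Successive Schmidt decompositions [27] now give a matrix product form,
$$
\mathcal M=\sum_{\beta_1,\dots,\beta_{m'-1}=1}^{16}\ \bigotimes_{r=1}^{m'}\mathsf M_r^{\beta_{r-1}\beta_r},
$$
where the $\mathsf M_r$ are $2\times2$ matrices and the indices $\beta_0,\beta_{m'}$ are absent. By the singular value decomposition, every matrix of norm at most one is the mean of two unitaries. For a sufficiently large common constant $K$, we can therefore write $\mathsf M_r^{\beta\beta'}=\frac K2(U_r^{\beta\beta'0}+U_r^{\beta\beta'1})$.

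Add four spins to hold each $\beta_r$, and one spin to hold each bit $y_r$. Define
$$
u_r=\sum_{\beta_{r-1},y_r,\beta_r}|\beta_{r-1},y_r,\beta_r\rangle\langle\beta_{r-1},y_r,\beta_r|\otimes U_r^{\beta_{r-1}\beta_ry_r}.
$$
These unitaries commute, because they overlap only on spins in which they are diagonal. The uniform average of $u_1\cdots u_{m'}$ over the new spins is a positive multiple of $\mathcal M$. By averaging with biases $\frac12$, we may replace the last term of Eq. (B6) by single-spin terms and
$$
t\,\sigma_1^-\,u_1\cdots u_{m'}+{\rm h.c.},\qquad t>0 .\tag{B7}
$$

### 6. Local terms

We cut the term (B7) with mediators $r=1,\dots,m'-1$. Write $\tilde\sigma_r^\pm$, $\tilde n_r$, and $\tilde Z_r$ for their operators, and let $r=0$ refer to bulk site 1. Before step $r$, the long term is $t\mathcal T$, for some real $t$, where
$$
\mathcal T=\tilde\sigma^-_{r-1}u_rB+{\rm h.c.},\qquad B=u_{r+1}\cdots u_{m'} .
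$$
Take $\mathcal O=\tilde\sigma_{r-1}^-u_r+tB^\dagger$. Since $B$ is unitary and commutes with $\tilde\sigma^-_{r-1}u_r$,
$$
\mathcal O^\dagger \mathcal O=\tilde n_{r-1}+t^2+t\mathcal T,\qquad \mathcal O\mathcal O^\dagger=1-\tilde n_{r-1}+t^2+t\mathcal T .
$$
We make the replacement
$$
t\mathcal T\ \longrightarrow\ \tilde n_{r-1}+\Delta\tilde n_r+\sqrt\Delta\,\big(\tilde\sigma^-_{r-1}u_r\tilde\sigma_r^++t\,\tilde\sigma_r^-B+{\rm h.c.}\big).
$$
By Eq. (A2), and up to constants, one effective Hamiltonian is the previous Hamiltonian. The other is the previous Hamiltonian with $t\mathcal T$ replaced by $-t\mathcal T$.

These two operators are conjugate under
$$
\Theta=Z_1\cdots Z_L\,\tilde Z_1\cdots\tilde Z_{r-1},
$$
which anticommutes with $\mathcal T$ and commutes with all other terms. The bulk parity $Z_1\cdots Z_L$ commutes with every $h_z$ and passes through every dressing. An impurity unitary maps dressings to dressings. Conjugation by $\Theta$ therefore preserves the property of being a $\delta$-embedding, and it preserves the loss. So both effective Hamiltonians $\delta$-embed the target, and the replacement is allowed. After the last step, the remaining term $\tilde\sigma^-_{m'-1}u_{m'}+{\rm h.c.}$ is local.

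Finally, arrange the impurity in cells, counted outward from the bulk. Cell $r$ contains, in this order, the $r$th spin on which $\mathcal M$ acts, the spin $y_r$, the four spins $\beta_r$, and mediator $r$. The term that contains $u_r$ acts on cell $r$ and on the last five spins of cell $r-1$, or on bulk site 1 if $r=1$. It thus involves at most 12 consecutive spins.

The impurity has at most $7m'\le C_1D\ln L$ spins, independently of $\delta$. Any larger $m$ is reached by adding decoupled spins in strong fields, which is again an instance of averaging. This completes the proof of Theorem 3. ∎
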